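# Symmetrisation and robust estimation of log-concave independent component models in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a $k$-variate independent component model from contaminated data. The mixing matrix and the source densities are unknown. The sources are log-concave, and each is either normal or at Kolmogorov distance at least $\Delta$ from the normal. For fixed $\Delta$ we construct an estimator that uses polynomially many i.i.d. observations and operations. Up to a prescribed additive error, its Hellinger distance from the sampling distribution is within a constant factor of the distance from that distribution to the model. The factor depends on $\Delta$ only. In particular, a fraction $\epsilon$ of gross errors causes a squared Hellinger error $O(\epsilon)$ in every dimension, which is the optimal order. The construction rests on the independence property of symmetrised statistics.

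Keywords: Gross errors, Hellinger distance, independent component analysis, log-concavity, oracle inequality, symmetrisation.

## 1 Introduction

In the independent component (IC) model a $k$-variate observation has the form
$$x=As+\mu, \tag{1}$$
where $A$ is nonsingular and the sources $s_1,\dots,s_k$ are independent, with unknown densities. Sirkiä, Taskinen and Oja [18] computed M-estimators of scatter from pairwise differences. The resulting functionals have the independence property, that is, they are diagonal at $s$, and two of them can be combined into a robust estimate of $A$ [16]. However, the protection against outliers fades as the dimension grows. The breakdown point of Dümbgen's estimator, for instance, is $1-\sqrt{1-1/k}$ [7].

We ask how much robustness a computable estimator can have in model (1). Errors are measured in the Hellinger distance,
$$h^2(P,Q)=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2 .$$
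This distance is affine invariant and controls the probability of every event. The ideal guarantee is that, whatever the sampling distribution $F$, the error is at most a constant times the distance from $F$ to the model. The general theories of Birgé [3] and Baraud et al. [2] give guarantees of this type, but they provide no polynomial-time algorithm for model (1).

Computable methods have achieved less. Samworth and Yuan [17] proved the consistency of maximum likelihood with log-concave source densities, and Anderson et al. [1] gave an algorithm for heavy-tailed sources. Neither treats gross errors. Lai et al. [11] and Kothari and Steurer [10] allow outliers, and the latter recover each column of $A$ with a dimension-free error. Such a bound does not give a dimension-free error for the distribution.

Dimension-free bounds for the distribution itself are known for two particular sources. Diakonikolas et al. [4] treat the normal case. Jia, Kothari and Vempala [9] treat uniform sources, and obtain total variation error $O(\epsilon)$ under a fraction $\epsilon$ of outliers. Their work is the closest to ours. It refines a moment estimate of the unmixing matrix row by row, using the facets of the cube.

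We allow unknown log-concave sources, each of them either normal or at distance at least $\Delta$ from the normal. The sources may be skew, may have discontinuous densities and may be identically distributed. Writing $\mathcal P_\Delta$ for this model, we construct $\widehat P$ such that, for every $F$ and with high probability,
$$h^2(\widehat P,F)\le C_\Delta\inf_{P\in\mathcal P_\Delta}h^2(F,P)+\epsilon. \tag{2}$$
For fixed $\Delta$, the number of i.i.d. observations and the running time are polynomial in $k$ and $1/\epsilon$. Neither they nor $C_\Delta$ depend on $A$, and $C_\Delta$ does not depend on $k$. To our knowledge, no polynomial-time estimator of the distribution with a dimension-free error under gross errors was known for unknown source densities.

The link with [18] is the following. The symmetry that makes a symmetrised matrix diagonal also makes its entries orthogonal as random variables. The covariance operator of such a statistic is therefore bounded independently of $k$, and outliers can be detected by their effect on it.

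Section 2 defines the model and gives two basic results. Section 3 constructs the estimator, and Section 4 states its error bounds. Section 5 discusses the limitations. All proofs are in the Appendix.

## 2 Definitions and basic properties

Let $k\ge2$. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix or tensor. The Hellinger distance between random vectors is that between their laws. A random variable is standardised if it has mean 0 and variance 1.

**Definition 1.** *For $\Delta>0$, the model $\mathcal P_\Delta$ consists of the laws (1) in which every source is standardised, has a log-concave density, and is either normal or at Kolmogorov distance at least $\Delta$ from $N(0,1)$.*

Every log-concave IC distribution belongs to some $\mathcal P_\Delta$. Its representation (1) may be changed by permuting the sources, changing their signs, or rotating the normal ones.

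The accuracy needed for a row of the unmixing matrix depends on the corresponding source.

**Definition 2.** *The modulus of the source $s_i$ is $\omega_i(t)=h^2(s_i+t,s_i)$.*

For small $t$, the modulus is of order $t^2$ if the Fisher information is finite. It is of order $|t|$ for uniform and exponential sources.

**Theorem 1.** *Let $s$ have independent standardised log-concave components, and let $\Theta$ have zero diagonal and rows $\theta_i^T$. Then, for an absolute constant $C$,*
$$h^2(s+\Theta s,s)\le C\sum_{i=1}^k\omega_i(\|\theta_i\|).$$

A small Frobenius norm of $\Theta$ is not enough, as was emphasised in [9]. Take uniform sources, divide them into pairs, and shear each pair by $\sqrt{\epsilon/k}$. Then $\|\Theta\|^2\le\epsilon$, but the two laws become singular as $k\to\infty$.

We next extend the operation of taking pairwise differences.

**Definition 3.** *For $r\ge2$ and independent copies $x^{(1)},\dots,x^{(r)}$ of $x$, the $r$-fold symmetrisation of $x$ is*
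$$x^{[r]}=\sum_{j=1}^r e^{2\pi\mathrm i j/r}x^{(j)}.$$

The case $r=2$ is the pairwise difference. In model (1) we have $x^{[r]}=As^{[r]}$, so the location disappears. Let $\kappa_r$ denote the $r$th cumulant and $e_i$ the $i$th unit vector.

**Theorem 2.** *Let $s$ be as in Theorem 1 and put $T_r=r^{-1}\operatorname{Re}(s^{[r]})^{\otimes r}$. Then*
$$\mathbb E T_r=\sum_i\kappa_r(s_i)e_i^{\otimes r},\qquad \operatorname{Var}\langle g,T_r\rangle\le C_r\|g\|^2$$
*for every real tensor $g$, where $C_r$ depends on $r$ only.*

The expectation is Good's formula for cumulants [8]. For $r=2$ it is the independence property of the covariance matrix.

## 3 The estimator

Suppose first that a number $\epsilon$ is known such that $h^2(F,P)\le\epsilon$ for some $P\in\mathcal P_\Delta$. Each step below uses fresh observations from $F$. We work with real arithmetic, allow uniform and normal random numbers, and count a spectral decomposition as polynomially many operations.

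The initial estimate combines Theorem 2 with known tools. These are the outlier filter of [4, 5, 19] and the random contraction of tensors used in [15].

**Theorem 3.** *For each $\Delta$ there are constants $\epsilon_0>0$ and $C\ge1$ with the following property. If $h^2(F,P)\le\epsilon\le\epsilon_0$ and $P\in\mathcal P_\Delta$, then $(k/\epsilon)^C$ observations and operations suffice to find an affine function $z$ of $x$ such that, with probability at least $0.98$ and for some representation (1) of $P$,*
$$z=s+Ds+d,\qquad \|D\|^2+\|d\|^2\le\eta:=C\epsilon. \tag{3}$$

By the example after Theorem 1, this estimate must be refined. Each row needs its own accuracy, determined by an unknown modulus. The relevant information may lie in events of probability about $\epsilon/k$, far below the contamination level. We therefore estimate the means for many rows jointly, as follows. Here $K$ and $K'$ are large absolute constants, and $\alpha$ and $c_0$ are small ones.

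**Definition 4.** *Let $X^{(1)},\dots,X^{(n)}$ be observations of a vector $X=(X_b)$ made of finitely many blocks, the first coordinate of each block being 0 or 1. The variables of the weighting program are*

- *a number $\tau\in\{1/n,2/n,\dots\}$ with $\tau\le1/3$,*
- *numbers $\nu_b\ge0$, and*
- *a symmetric array $\pi_{jl}\ge0$ with total 1 and row sums $\pi_j$.*

*Put $(\hat p_b,\hat m_b)=\sum_j\pi_jX_b^{(j)}$, where $\hat p_b$ is the first coordinate. The program minimises $V=\tau/\alpha+\alpha\sum_b\nu_b$ subject to $\pi_{jl}\le\pi_j/((1-\tau)n)$ and*
$$\sum_{j,l}\pi_{jl}\big(g^T(X^{(j)}-X^{(l)})\big)^2\le\sum_b(K\hat p_b+\nu_b)\|g_b\|^2\quad\text{for all }g. \tag{4}$$

The left side of (4) is the quadratic form of a symmetrised scatter matrix. It contains no location estimate and is linear in $\pi$, so for each $\tau$ we have a semidefinite program. We compute a feasible solution within $\eta$ of the optimum, and $V$ denotes its value.

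Let $L=\lceil k/\eta\rceil$. The *bins* are the intervals of length $1/L$ that partition $[-L,L]$, together with the two remaining half-lines, in their natural order. The *histogram* of a law on the bins spreads each mass uniformly over its bin, with $[-L-1,-L]$ and $[L,L+1]$ standing in for the half-lines.

**Definition 5.** *Write $y_i=z_i+\beta_i^Tz$, where $\beta_{ii}=0$, and start from $\beta_i=0$. With $\lambda=c_0\eta/k$, carry out $\lceil1/\lambda\rceil$ rounds of the following steps.*

*(i) Put each index into a set $I$ independently with probability $\alpha^4$. Let $J$ be the complement of $I$.*

*(ii) Draw $n$ pairs of observations, marking the second member of a pair by a prime. Let $a_i$ be the bin of $y_i$, and let $\zeta=z_J+N$ with independent standard normal noise $N$. For $i\in I$ and each unordered pair $\ell$ of possibly equal bins, form the block*
$$X_{i\ell}=1\big\{\{a_i,a_i'\}=\ell\big\}\,\big(1,\ \operatorname{sgn}(a_i-a_i')(\zeta-\zeta')\big). \tag{5}$$
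*Here $\zeta-\zeta'$ is replaced by 0 if its norm exceeds $k/\eta$.*

*(iii) Divide $I$ into consecutive groups. Start a group with one index, and add the next index as long as the weighting program for the blocks of the enlarged group has $V\le K'\alpha$. Each completed group supplies the estimates $(\hat p_{i\ell},\hat m_{i\ell})$ for its indices.*

*(iv) For $i\in I$, compute*
$$v_i=\sum_\ell\min\big(1,\|\hat m_{i\ell}\|/\hat p_{i\ell}\big)\,\hat m_{i\ell}, \tag{6}$$
*regarded as a vector supported on $J$. Replace $\beta_i$ by the projection of $\beta_i-\lambda v_i/\|v_i\|$ on the ball of radius $2\sqrt\eta$ about 0. We use $0/0=0$.*

*Finally, replace each $\beta_i$ by the average of its values at the starts of the rounds. This defines an affine function $y$ of $x$, with linear part $\widehat W$. Apply the weighting program to the blocks $X_{ia}=1\{a_i=a\}$, for all $i$ and all bins $a$. The estimate $\widehat P$ is the law of $x$ under which the $y_i$ are independent and have the histograms of $(\hat p_{ia})_a$ as densities.*

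The batch size $n$ is a sufficiently large fixed power of $k/\eta$. If a step is undefined, for example because a matrix is singular, we return the uniform law on the unit cube.

The reason for (5) is the independence property. If $y_i$ is an exact source independent of $\zeta$, then exchanging $y_i$ and $y_i'$ changes the sign in (5) and nothing else. If $y_i$ contains some of the other sources, the means $m_{i\ell}$ lean in the direction of the error. This is a symmetrised form of sliced inverse regression [13]. The random split in step (i) makes the dependence among the rows in $I$ weak enough to be treated as further contamination.

## 4 Error bounds

**Theorem 4.** *For each $\Delta$ there are constants $\epsilon_0>0$ and $C$ with the following property. Suppose that $h^2(F,P)\le\epsilon\le\epsilon_0$ and $P\in\mathcal P_\Delta$. The estimator of Section 3 uses at most $(k/\epsilon)^C$ observations and operations, and with probability at least $0.9$ both of the following hold.*

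*(i) For some representation (1) of $P$, we have $\widehat WA=\operatorname{diag}(\sigma_i)(I_k+\Theta)$, where $1/2\le\sigma_i\le2$, the diagonal of $\Theta$ is zero, and its rows satisfy*
$$\sum_i\omega_i(\|\theta_i\|)\le C\epsilon.$$

*(ii) $h^2(\widehat P,P)\le C\epsilon$.*

For smooth sources, part (i) says that $\sum_i\|\theta_i\|^2=O(\epsilon)$. For uniform or exponential sources it gives $\sum_i\|\theta_i\|=O(\epsilon)$. The estimator is not told which case applies. By Theorem 1, perturbations of this order remain within squared Hellinger distance $O(\epsilon)$ of $P$, so they cannot be distinguished from departures from the model.

Knowledge of $\epsilon$ can be dispensed with.

**Theorem 5.** *For each $\Delta>0$ there are a constant $C_\Delta$ and an algorithm with the following property. Given $\epsilon,\delta\in(0,1/2)$ and i.i.d. observations from an arbitrary distribution $F$ on $\mathbb R^k$, it returns an IC distribution $\widehat P$ with histogram sources such that (2) holds with probability at least $1-\delta$. For fixed $\Delta$, the numbers of observations and operations are polynomial in $k$, $1/\epsilon$ and $\log(1/\delta)$.*

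In the gross error model $F=(1-\epsilon)P+\epsilon H$ we have $h^2(F,P)\le2\epsilon$. Hence $h^2(\widehat P,P)=O(\epsilon)$, uniformly in $k$, $H$ and $P\in\mathcal P_\Delta$.

This order cannot be improved. The uniform law on $[0,1]^k$ is an $\epsilon$-contamination of the uniform law on $[0,1-\epsilon]\times[0,1]^{k-1}$. Both belong to $\mathcal P_\Delta$ for $\Delta\le0.05$, and their squared Hellinger distance is at least $\epsilon$.

## 5 Final remarks

The results concern what is possible in polynomial time. The exponents are large, and the procedure is not proposed for practical use.

The gap $\Delta$ enters only through Theorem 3. The lower bounds of Diakonikolas et al. [6] for finding a nearly normal direction suggest that some such condition is needed for computation, but we do not prove this for the present model. Log-concavity is used throughout the refinement, and heavy-tailed sources are not covered.

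Our observations are independent. For the uniform cube, the algorithm of [9] also tolerates an adversary who inspects the sample. It has total variation error $O(\epsilon)$, whereas our Hellinger bound implies only $O(\sqrt\epsilon)$ in total variation. Whether a nearly linear total variation error can be achieved in polynomial time over $\mathcal P_\Delta$ remains open.

## References

[1] Anderson, J., Goyal, N., Nandi, A. and Rademacher, L. (2015), Heavy-tailed independent component analysis, *Proceedings of FOCS*, arXiv:1509.00727.

[2] Baraud, Y., Birgé, L. and Sart, M. (2017), A new method for estimation and model selection: ρ-estimation, *Inventiones Mathematicae*, **207**, 425–517.

[3] Birgé, L. (2006), Model selection via testing: an alternative to (penalized) maximum likelihood estimators, *Annales de l'Institut Henri Poincaré B*, **42**, 273–325.

[4] Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2016), Robust estimators in high dimensions without the computational intractability, *Proceedings of FOCS*, arXiv:1604.06443.

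[5] Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2017), Being robust (in high dimensions) can be practical, *Proceedings of ICML*.

[6] Diakonikolas, I., Kane, D. and Stewart, A. (2017), Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, *Proceedings of FOCS*.

[7] Dümbgen, L. and Tyler, D.E. (2005), On the breakdown properties of some multivariate M-functionals, *Scandinavian Journal of Statistics*, **32**, 247–264.

[8] Good, I.J. (1975), A new formula for cumulants, *Mathematical Proceedings of the Cambridge Philosophical Society*, **78**, 333–337.

[9] Jia, H., Kothari, P.K. and Vempala, S.S. (2023), Beyond moments: robustly learning affine transformations with asymptotically optimal error, *Proceedings of FOCS*, arXiv:2302.12289.

[10] Kothari, P.K. and Steurer, D. (2017), Outlier-robust moment-estimation via sum-of-squares, arXiv:1711.11581.

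[11] Lai, K.A., Rao, A.B. and Vempala, S. (2016), Agnostic estimation of mean and covariance, *Proceedings of FOCS*, arXiv:1604.06968.

[12] Lepskii, O.V. (1990), On a problem of adaptive estimation in Gaussian white noise, *Theory of Probability and its Applications*, **35**, 454–466.

[13] Li, K.-C. (1991), Sliced inverse regression for dimension reduction, *Journal of the American Statistical Association*, **86**, 316–327.

[14] Lovász, L. and Vempala, S. (2007), The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms*, **30**, 307–358.

[15] Ma, T., Shi, J. and Steurer, D. (2016), Polynomial-time tensor decompositions with sum-of-squares, *Proceedings of FOCS*.

[16] Oja, H., Sirkiä, S. and Eriksson, J. (2006), Scatter matrices and independent component analysis, *Austrian Journal of Statistics*, **35**, 175–189.

[17] Samworth, R.J. and Yuan, M. (2012), Independent component analysis via nonparametric maximum likelihood estimation, *Annals of Statistics*, **40**, 2973–3002.

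[18] Sirkiä, S., Taskinen, S. and Oja, H. (2007), Symmetrised M-estimators of multivariate scatter, *Journal of Multivariate Analysis*, **98**, 1611–1629.

[19] Steinhardt, J., Charikar, M. and Valiant, G. (2018), Resilience: a criterion for learning in the presence of arbitrary outliers, *Proceedings of ITCS*, arXiv:1703.04940.

## Appendix: Proofs of the results

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. They do not depend on $\alpha$. The constant $\alpha$ is chosen small after them, and $\eta$ is then assumed small in terms of $\alpha$.

The metric $h$ does not increase when the same randomised map is applied to both laws. Its square is jointly convex, subadditive over products, and at most the $L^1$ distance. The quantity $\chi(P,Q)=\int(dP-dQ)^2/(dP+dQ)$ lies between $h^2$ and $2h^2$. With $h=h(P,Q)$, we also have
$$|\mathbb E_PT-\mathbb E_QT|^2\le2h^2(\mathbb E_PT^2+\mathbb E_QT^2), \tag{7}$$
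$$|\mathbb E_PT-\mathbb E_QT|^2\le4h^2(\operatorname{Var}_PT+\operatorname{Var}_QT)\quad\text{if }h^2\le1/4, \tag{8}$$
$$\mathbb E_PT^2\le2\mathbb E_QT^2+2h^2\quad\text{if }|T|\le1. \tag{9}$$
Here (7) is the Cauchy–Schwarz inequality, (8) is (7) applied to $T-\mathbb E_QT$, and (9) follows from $p\le2q+2(\sqrt p-\sqrt q)^2$.

We use the following standard facts on log-concavity; see [14]. Marginals and convolutions of log-concave functions are log-concave. A standardised log-concave density satisfies $f\le1$ and $f(y)\le Ce^{-c|y|}$, and it gives mass at least $1/e$ to each side of 0. These bounds apply to every standardised linear combination of the sources.

The first lemma collects the properties of the modulus.

**Lemma 1.** *Let $f$ be a standardised log-concave density with modulus $\omega$, and let $0<\delta\le1/2$.*

*(i) The function $\omega$ is even and nondecreasing on $[0,\infty)$, and $\sqrt\omega$ is subadditive. Hence $\omega(t)\le(1+|t|/\delta)^2\omega(\delta)$.*

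*(ii) $\delta^2/5\le\omega(\delta)\le2\delta$.*

*(iii) On $[0,1/2]$ we have $B\le\omega\le2B$ for a nondecreasing convex function $B$ with $B(0)=0$.*

*(iv) There is a function $\nu\ge0$ with $\int\nu\le C\omega(\delta)$ such that $f(y-t)\le C(1+|t|/\delta)^3(f+\nu)(y)$ for all $y$ and $t$.*

**Proof of Lemma 1.** The function $1-\omega(t)/2=\int\sqrt{f(y)f(y-t)}\,dy$ is even and log-concave. Write it as $e^{-B(t)}$. This and the triangle inequality give (i). The lower bound in (ii) is (7) with $T(y)=y$. The upper bound holds because the total variation of the function $f$ is at most 2. Thus $B\le\log2$ on $[0,1/2]$, which gives (iii).

For (iv), take $f$ upper semicontinuous and put $f_T(y)=\sup_{|t|\le T}f(y-t)$. Let $l$ be the length of the interval $\{f\ge\max f/2\}$. The interval $\{f\ge2^{-j}\max f\}$ has length at most $jl$, so $1\le\sum_{j\ge1}2^{-j}jl=2l$. For $T<1/4$, unimodality therefore gives
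$$f_T(y)\le2\max\{f(y-T),f(y+T)\},$$
and so $\int(f_T-4f)_+\le8\omega(T)$. For $T\ge1/4$ we have $\int f_T\le1+2T\le24T^2$. By (i) and (ii), in both cases
$$\int(f_T-4f)_+\le C(T/\delta)^2\omega(\delta)\qquad(T\ge\delta).$$
Take $\nu=\sum_{j\ge0}8^{-j}(f_{2^j\delta}-4f)_+$, and for a given $t$ use the least $j$ with $2^j\delta\ge|t|$. ∎

**Proof of Theorem 1.** Suppose first that $\Theta$ is strictly lower triangular. Under the law of $s+\Theta s$, let $Z_i$ be the square root of the likelihood ratio of the first $i$ coordinates, with the law of $s$ in the numerator. Given the earlier coordinates, the $i$th conditional densities differ by the shift $\theta_i^Ts$. Hence
$$\mathbb EZ_i=\mathbb E\big[Z_{i-1}(1-\omega_i(\theta_i^Ts)/2)\big],\qquad \mathbb EZ_i^2\le1.$$
By the Cauchy–Schwarz inequality and Lemma 1(i),
$$h^2(s+\Theta s,s)=2(1-\mathbb EZ_k)=\sum_i\mathbb E[Z_{i-1}\omega_i(\theta_i^Ts)]\le C\sum_i\omega_i(\|\theta_i\|).$$
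The upper triangular case is the same.

In general we may assume that $\sum_i\omega_i(\|\theta_i\|)$ is small, since $h^2\le2$. Lemma 1 then gives $\|\Theta\|^2\le5\sum_i\omega_i(\|\theta_i\|)\le1/16$. Put $M=I_k+\Theta$. Choose $r_i$, supported on the first $i-1$ coordinates, so that $(e_i+r_i)^TM$ vanishes on those coordinates. Then $\|r_i\|\le2\|\theta_i\|$.

Let $R$ have rows $(e_i+r_i)^T$. We have $RM=\Gamma U$, where $\Gamma$ is diagonal with $\Gamma_{ii}=1+r_i^T\Theta e_i$, and $U$ is upper triangular with unit diagonal. The $i$th row of $U$ is within $C\|\theta_i\|$ of $e_i^T$, and $\sum_i|\Gamma_{ii}-1|\le2\|\Theta\|^2$. By invariance and the triangle inequality,
$$h(Ms,s)=h(\Gamma Us,Rs)\le h(Us,s)+h(\Gamma s,s)+h(Rs,s).$$
The first and last terms are covered by the triangular case.

For the middle term, a change of scale of $s_i$ is a shift of $\log|s_i|$. On each half-line the density in this variable is $|y|f_i(y)$, which is bounded and unimodal. Thus $h^2(\Gamma s,s)\le C\sum_i|\Gamma_{ii}-1|\le C\|\Theta\|^2$. ∎

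**Proof of Theorem 2.** The components of $Y=s^{[r]}$ are independent. The $a$th cumulant of $Y_i$ is $\kappa_a(s_i)\sum_je^{2\pi\mathrm i ja/r}$. Hence $\mathbb EY_i^a=0$ for $0<a<r$ and $\mathbb EY_i^r=r\kappa_r(s_i)$. This gives the expectation.

Write $\langle g,Y^{\otimes r}-\mathbb EY^{\otimes r}\rangle=\sum_HZ_H$, where $Z_H$ collects the index tuples whose set of values is $H$. The variable $Z_H$ depends only on $(Y_i)_{i\in H}$, and it vanishes when any one of these is integrated out. The $Z_H$ are therefore orthogonal. Each has at most $r^r$ terms, whose second moments are at most $C_r$ times the squared coefficients. ∎

Theorem 3 relies on two standard lemmas, which we prove in the form needed. A subscript $S$ refers to the empirical distribution of the observations indexed by $S$.

**Lemma 2.** *Let $X$ have law $F'$, where $h^2(F',Q)\le t\le c$ and $\mathbb E_Q\|X-\mathbb E_QX\|^4\le M$. Take a sample whose size $n$ exceeds a fixed polynomial in $M,1/t,1/\gamma,1/\delta$. With probability at least $1-\delta$ there is a set $S$ with $|S|\ge(1-5t)n$ such that, for all $g$,*
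$$\operatorname{Var}_S(g^TX)\le5v(g),\qquad|\mathbb E_Sg^TX-\mathbb E_Qg^TX|^2\le Ct\,v(g),$$
*where $v(g)=\operatorname{Var}_Q(g^TX)+\gamma\|g\|^2$.*

**Proof of Lemma 2.** The event $E=\{dF'\le4\,dQ\}$ has $F'(E^c)\le4t$. The conditional law $F'_E$ is at most $5Q$ and satisfies $h^2(F'_E,Q)\le16t$. By (8), it obeys both inequalities with $\gamma=0$. Let $S$ index the observations in $E$, and apply Chebyshev's inequality to their number, mean and covariance matrix. ∎

The *filter with bound $\sigma^2$* starts with weights $q_j=1$. In each pass it takes vectors $X_j$, which may depend on the current weights. It computes their weighted mean $\bar X$ and the leading eigenvalue $\Lambda$ and unit eigenvector $v$ of their weighted covariance matrix. It stops if $\Lambda\le10\sigma^2$. Otherwise it multiplies each $q_j$ by $1-T_j/\max_{q_l>0}T_l$, where $T_j=(v^T(X_j-\bar X))^2$. Every update sets a new weight to zero, so there are at most $n$ passes.

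**Lemma 3.** *Let $|S|\ge(1-t)n$ with $t\le c$. Suppose that $\operatorname{Cov}_S(X)\le\sigma^2I$ whenever $\sum_j(1-q_j)\le2tn$. Then this condition on the weights holds throughout, and the filter stops with $\|\bar X-\mathbb E_SX\|^2\le Ct\sigma^2$.*

**Proof of Lemma 3.** We show by induction that $S$ has lost no more weight than its complement. If this holds, the total loss is at most $2tn$, and (8) gives $\|\bar X-\mathbb E_SX\|^2\le Ct(\Lambda+\sigma^2)$. If $\Lambda>10\sigma^2$, then
$$\sum_{j\in S}q_jT_j\le n(\sigma^2+Ct\Lambda)\le n\Lambda/4\le\tfrac12\sum_jq_jT_j.$$
The update therefore preserves the induction hypothesis. ∎

**Proof of Theorem 3.** In this proof the constants may depend on $\Delta$. By the method of moments, there are $r$ and $\kappa>0$, depending only on $\Delta$, such that every non-normal source has $\sum_{j=3}^r\kappa_j(s_i)^2\ge\kappa$. Tuples of at most $r$ observations from $F$ and from $P$ are within squared distance $r\epsilon$.

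*Whitening.* Take $n$ independent differences $Y=(x-x')/\sqrt2$ and put $Y_0=A^{-1}Y$. Theorem 2 and Lemma 2 give a set $S$ with $|S|\ge(1-C\epsilon)n$ on which $Y_0Y_0^T$ has covariance operator at most $CI$ and mean within $C\sqrt\epsilon$ of $I_k$.

Let $\Sigma_q$ be the weighted mean of $YY^T$, and run the filter on $\Sigma_q^{-1/2}YY^T\Sigma_q^{-1/2}$. Suppose that the lost weight is $O(\epsilon n)$. The weights restricted to $S$ and normalised are then at most twice the uniform weights on $S$, and are within squared distance $C\epsilon$ of them. By (8), they give $Y_0Y_0^T$ a mean within $C\sqrt\epsilon$ of $I_k$. The other observations contribute positive semidefinite terms, so $\Sigma_q\ge AA^T/2$.

Thus $B=\Sigma_q^{-1/2}A$ has operator norm at most $\sqrt2$, and Lemma 3 applies with a constant bound. The weighted mean of the filtered matrices is $I_k$, so on termination $\|BB^T-I_k\|\le C\sqrt\epsilon$. Hence $\|B-O\|\le C\sqrt\epsilon$ for an orthogonal matrix $O$. Denote the columns of $B$ and $O$ by $b_i$ and $o_i$.

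*Cumulants.* Fix this whitening. Lemmas 2 and 3 estimate the mean of the whitened vector under $P$ within $C\sqrt\epsilon$. Together with Theorem 2, they also estimate $\sum_i\kappa_j(s_i)b_i^{\otimes j}$ within $C\sqrt\epsilon$ for $3\le j\le r$.

This tensor is within $C\|B-O\|$ of $K_j=\sum_i\kappa_j(s_i)o_i^{\otimes j}$. Indeed, replace one factor at a time. Up to the order of the factors, each difference is the image under a bounded operator of $\sum_i\kappa_j(s_i)(b_i-o_i)\otimes e_i^{\otimes(j-1)}$, whose terms are orthogonal.

Regard $K_j$ as a $k^2\times k^{j-2}$ matrix. Its operator norm is bounded. Applying $t\mapsto\min(1,t/\kappa)$ to the eigenvalues of $\sum_jK_jK_j^T$ gives the projection
$$\Pi(Z)=\sum_{i\text{ non-normal}}(o_i^TZo_i)\,o_io_i^T$$
on $k\times k$ matrices. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. The estimated tensors therefore give $\widehat\Pi=\Pi+R$ with $\|R\|\le C\sqrt\epsilon$.

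*Directions.* Draw a matrix $Z$ with independent standard normal entries, and let $v$ be a leading left singular vector of $\widehat\Pi(Z)$. Accept $v$ if $v^T\widehat\Pi(vv^T)v\ge0.98$. For small $\epsilon$, every accepted $v$ has $(o_i^Tv)^2\ge0.97$ for some non-normal $i$.

Conversely, fix a non-normal $i$. The variables $\gamma_j=o_j^TZo_j$ are independent and standard normal, and $Z'=Z-\gamma_io_io_i^T$ is independent of $\gamma_i$. With probability at least $1/2$ we have $\max_{j\ne i}|\gamma_j|\le2\sqrt{\log2k}$ and $\|R(Z')\|\le2\|R\|$. Independently, with probability at least $k^{-C}$, the variable $\gamma_i$ exceeds a large constant times $\sqrt{\log2k}$. Then $\widehat\Pi(Z)/\gamma_i$ is so close to $o_io_i^T$ in operator norm that $v$ is close to $\pm o_i$ and is accepted. Polynomially many draws thus give an accepted vector for every non-normal $i$, with probability at least $0.999$.

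Starting from an accepted vector, repeatedly replace $v$ by the normalisation of
$$\widehat\Pi(vv^T)v=\sum_{j\text{ non-normal}}(o_j^Tv)^3o_j+R(vv^T)v.$$
Let $t\le1/4$ be the tangent of the angle between $v$ and $\pm o_i$, and put $n_i=\|R(o_io_i^T)\|$. The component of the new vector along $o_i$ has size at least $0.8$, and the orthogonal component has norm at most $t^3+n_i+3\|R\|t$. The new tangent is therefore at most $t/2+2n_i$. After $\lceil\log_2(k/\epsilon)\rceil$ steps it is at most $4n_i+\epsilon/k$.

Keep one vector from each cluster, identifying opposite vectors. Since $\sum_in_i^2\le\|R\|^2$, the resulting matrix $\widehat O_1$ is within $C\sqrt\epsilon$ of the matrix $O_1$ of non-normal columns, up to order and signs.

Let $\widehat O_2$ be an orthonormal basis of the orthogonal complement of the columns of $\widehat O_1$. Then $\|O_1^T\widehat O_2\|\le C\sqrt\epsilon$. By the polar decomposition, $\widehat O_2$ is within $C\sqrt\epsilon$ of an orthonormal basis of the normal subspace. Rotate the normal sources accordingly. Multiplying the centred, whitened vector by $(\widehat O_1,\widehat O_2)^T$ gives (3). ∎

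Three further lemmas lead to Theorem 4. The first concerns the weighting program.

Fix an absolute constant $C_0\ge1$ for which Lemma 5(i) below holds. Call a family of blocks *$(t,t')$-regular* if its law is within squared distance $t$ of a law $Q$ such that $\mathbb E_Q\|X\|^4$ is at most a fixed power of $k$ and
$$\operatorname{Var}_Q(g^TX)\le C_0\sum_b(p_b+\nu_b^0)\|g_b\|^2,\qquad\nu_b^0\ge0,\quad\sum_b\nu_b^0\le t'. \tag{10}$$
Here $(p_b,m_b)=\mathbb E_QX_b$. The error in block $b$ is measured by
$$\operatorname{err}_b=\max_{\|g\|\le1}\big\{g^T(\hat p_b-p_b,\hat m_b-m_b)-\alpha(p_b+\hat p_b)\|g\|^2\big\}.$$
Taking $g=((\hat p_b-p_b)/(\hat p_b+p_b),0)$ shows that
$$\big(\sqrt{\hat p_b}-\sqrt{p_b}\big)^2\le2\operatorname{err}_b. \tag{11}$$

**Lemma 4.** *Let $\mathcal B$ be a $(t,t')$-regular family of polynomially many blocks, where $\eta\le t\le c$. If $K$ is large enough and $n$ is a large enough power of $k/\eta$, then the following hold with probability at least $1-\eta/k^3$.*

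*(i) The program for $\mathcal B$ has $V\le C(t/\alpha+\alpha t')$.*

*(ii) If the program for a family containing $\mathcal B$ has $V\le1$, then its estimates satisfy*
$$\sum_{b\in\mathcal B}\operatorname{err}_b\le C(V+t/\alpha+\alpha t').$$

**Proof of Lemma 4.** Take $S$ from Lemma 2 with $\gamma=\eta/|\mathcal B|$. Absorb $\gamma$ into the $\nu_b^0$, whose sum is then at most $t+t'$.

(i) Let $\pi$ be uniform on $S\times S$. It satisfies the linear constraints for some $\tau\le5t$. The left side of (4) is $2\operatorname{Var}_S(g^TX)$, which is at most $10C_0\sum_b(p_b+\nu_b^0)\|g_b\|^2$.

Let $H=\{b:p_b>2\hat p_b\}$ and $p_H=\sum_{b\in H}p_b$. Lemma 2, with $g_b=(1,0)$ on $H$ and zero elsewhere, gives $p_H^2/4\le Ct(p_H+t+t')$. Hence $p_H\le C(t+t')$. Thus (4) holds with $K=20C_0$ and $\nu_b=10C_0(p_b1_H(b)+\nu_b^0)$, which proves (i).

(ii) Consider a feasible solution. The Markov kernel $\pi_{jl}/\pi_j$ is reversible, and its entries are at most $1/((1-\tau)n)$. Any two of its rows are therefore within total variation distance $\tau/(1-\tau)\le1/2$. The kernel at least halves the oscillation of a function, so its nontrivial eigenvalues are at most $1/2$. Consequently the left side of (4) is at least $\operatorname{Var}_\pi(g^TX)$.

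Summing the linear constraints gives $\pi_l\le1/((1-\tau)n)$. Hence $(\pi_l)$ and the uniform weights on $S$ are within squared distance $C(\tau+t)$. This is small, since $\tau\le\alpha$. Let $g$ be supported on $\mathcal B$, with all $\|g_b\|\le1$. By (8) and Lemma 2,
$$|g^T(\mathbb E_\pi X-\mathbb E_QX)|^2\le C(\tau+t)\Big[\sum_b(p_b+\hat p_b)\|g_b\|^2+\sum_b\nu_b+t+t'\Big].$$
The square root of the right side is at most $\alpha$ times the bracket plus $C(\tau+t)/\alpha$. Maximising over $g$ proves (ii). ∎

We next study (5) in an exact regression model. Let $G$ and $J$ be disjoint, let $s$ have its model distribution, and put
$$\zeta=s_J+N,\qquad y_i=\sigma_i(s_i+\xi_i)+\rho_i,\qquad\xi_i=\theta_{iJ}^Ts_J\qquad(i\in G). \tag{12}$$
Here $\theta_{iJ}$ is the restriction to $J$ of a vector $\theta_i$ with $\|\theta_i\|\le1/2$. We assume that $1/2\le\sigma_i\le2$ and $|\rho_i|\le1$. Write $w_i=\omega_i(\|\theta_i\|)$.

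Form the blocks (5) from two independent copies, without truncation, and let $(p_{i\ell},m_{i\ell})$ be their means. When a single row is considered we drop the index $i$ and write
$$\|g\|_p^2=\sum_\ell p_\ell\|g_\ell\|^2,\qquad\langle g,m\rangle=\sum_\ell g_\ell^Tm_\ell.$$

**Lemma 5.** *The following hold in model (12).*

*(i) If $\sum_{i\in G}w_i\le1$, then (10) holds with $t'=C\sum_{i\in G}w_i$.*

*(ii) For a single row, $\langle g,m\rangle\le C\sqrt w\,(\|g\|_p+\sqrt w)$ whenever all $\|g_\ell\|\le1$.*

*(iii) Suppose that $\|\theta_J\|\ge\|\theta\|/2$ and $w\ge C_1\eta/k$, where $C_1\ge4$ is a large constant. Put $u=\theta_J/\|\theta_J\|$. Then $u^Tm_\ell\ge0$ for all $\ell$. Moreover, there are $\psi_\ell\in[0,1]$ with $\|\psi\|_p^2\le Cw$ and $\langle\psi u,m\rangle\ge cw$.*

**Proof of Lemma 5.** Let $\mathcal F$ be generated by $s_J,s_J',N,N'$. For one row put
$$\Lambda=(1+|\xi|/\|\theta\|)(1+|\xi'|/\|\theta\|),$$
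with $\Lambda=1$ if $\theta=0$. Each moment of $\Lambda$ is bounded by a constant.

Let $R$ be the conditional law of $(a,a')$ given $\mathcal F$, and let $R_0$ be the same law with $\xi=\xi'=0$. By Lemma 1(i), $h^2(R,R_0)\le2\Lambda^2w$. By Lemma 1(iv), $R\le C\Lambda^3q$, where $q$ is the sum of $R_0$ and a nonrandom measure of mass at most $Cw$.

By convexity $h^2(\mathbb ER,R_0)\le Cw$, so $R_0$ exceeds $2\mathbb ER$ by a total mass of at most $Cw$. On unordered pairs we thus have
$$q_\ell\le2p_\ell+\nu_\ell^0,\qquad\sum_\ell\nu_\ell^0\le Cw. \tag{13}$$

Put $U=\sum_\ell g_\ell^TX_\ell$. Let $U_0$ be the same quantity computed with $\xi=\xi'=0$ and with $\zeta,\zeta'$ unchanged. For every vector $v$ we have $\mathbb E[\Lambda^5(v^T(\zeta-\zeta'))^2]\le C\|v\|^2$. Therefore
$$\mathbb E[\Lambda^2(U^2+U_0^2)]\le C\|g\|_q^2.$$

The law $R_0$ is invariant under the exchange of $a$ and $a'$. The signed part of $U_0$ consequently has conditional mean zero, and $\mathbb E[U_0\mid\mathcal F]$ is constant. By (7), the variable $Z=\mathbb E[U-U_0\mid\mathcal F]$ satisfies
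$$\mathbb EZ^2\le Cw\|g\|_q^2.$$
If the first coordinate of each $g_\ell$ is zero, then $\mathbb EU=\mathbb EZ$, and (13) gives (ii).

Different rows are conditionally independent given $\mathcal F$. Hence
$$\operatorname{Var}\sum_iU_i\le\sum_i\mathbb EU_i^2+\mathbb E\Big(\sum_iZ_i\Big)^2\le C\Big(1+\sum_iw_i\Big)\sum_i\|g_i\|_{q_i}^2.$$
With (13), this proves (i).

For (iii), let $P_t$ be the law of the bin of $\sigma(s_i+t)+\rho$. Log-concavity gives $f(y-t)f(y'-t')\ge f(y-t')f(y'-t)$ when $y>y'$ and $t>t'$. Integrating over bins $a>b$, we get
$$(t-t')\big(P_t(a)P_{t'}(b)-P_t(b)P_{t'}(a)\big)\ge0. \tag{14}$$
The expectation of the left side at $(t,t')=(\xi,\xi')$ is $\|\theta_J\|\,u^Tm_{\{a,b\}}$. Also $m_{\{a,a\}}=0$. This proves the first assertion.

Put $t=\|\theta_J\|/4$ and $H=(P_t-P_{-t})/(P_t+P_{-t})$. By (14), $H$ is nondecreasing where it is defined. Extend it to all bins as a nondecreasing function with $|H|\le1$, and set $\psi_{\{a,b\}}=|H(a)-H(b)|/2$.

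Write $\chi=\chi(P_t,P_{-t})$. Then $\chi\le2\omega(2t)\le2w$. The densities of $\sigma(s_i\pm t)+\rho$ have bounded variation and exponential tails, so each is within $L^1$ distance $C\eta/k$ of its histogram. Hence
$$\sqrt\chi\ge\sqrt{\omega(2t)}-C\sqrt{\eta/k}\ge\sqrt w/4-C\sqrt{\eta/k}\ge\sqrt w/8$$
if $C_1$ is large enough.

The function $\bar H(x)=\sum_aH(a)P_x(a)$ is nondecreasing, and $\bar H(t)-\bar H(-t)=\chi$. Each of the events $\xi>t$ and $\xi<-t$ has probability at least $1/e-1/4$. Therefore
$$\langle\psi u,m\rangle=\frac{\mathbb E[(\bar H(\xi)-\bar H(\xi'))(\xi-\xi')]}{2\|\theta_J\|}\ge c\chi\ge cw.$$
Finally, (9) gives $\|\psi\|_p^2\le\mathbb EH(a)^2\le2\chi+2\mathbb E\omega(\xi-t)\le Cw$. ∎

**Lemma 6.** *Consider a row that satisfies the assumptions of Lemma 5(iii), and put $e=\sum_\ell\operatorname{err}_\ell$. There is an absolute constant $c_1>0$ such that, if $e\le c_1w$ and $\alpha\le c_1$, then the vector (6) is nonzero and $u^Tv\ge c\|v\|$.*

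**Proof of Lemma 6.** By (11), $h^2(\hat p,p)\le2e$. Let all $\|g_\ell\|\le1$. By (9), each of $\|g\|_p^2$ and $\|g\|_{\hat p}^2$ is at most twice the other plus $4e$. The definition of the error then gives
$$|\langle g,\hat m-m\rangle|\le3\alpha\min(\|g\|_p^2,\|g\|_{\hat p}^2)+2e. \tag{15}$$

Put $\phi_\ell=\min(1,\|\hat m_\ell\|/\hat p_\ell)$ and $T=\sum_\ell\phi_\ell\|\hat m_\ell\|$. Then $\|v\|\le T$ and $\|\phi\|_{\hat p}^2\le T$. Apply (15) and Lemma 5(ii) to $g_\ell=\phi_\ell\hat m_\ell/\|\hat m_\ell\|$. This gives
$$T\le3\alpha T+2e+C\sqrt w\,(\sqrt T+\sqrt e+\sqrt w),$$
so $T\le Cw$.

Write $x_\ell=u^T\hat m_\ell$. Apply (15) to $g_\ell=-\phi_\ell1\{x_\ell<0\}u$. Since $u^Tm_\ell\ge0$, we obtain
$$\sum_\ell\phi_\ell(x_\ell)_-\le3\alpha T+2e.$$

For $b\in[0,1]$ we have $bx_\ell\le\phi_\ell(x_\ell)_++b^2\hat p_\ell$. This is clear if $b\le\phi_\ell$, and otherwise $\|\hat m_\ell\|\le b\hat p_\ell$. Take $b=a\psi_\ell$ with $0<a\le1$, sum over $\ell$, and use (15) and Lemma 5(iii). The result is
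$$\sum_\ell\phi_\ell(x_\ell)_+\ge(ca-Ca^2)w-6e.$$
Choose $a$ small, and then $c_1$ small. Subtracting the two bounds gives $u^Tv\ge cw$, while $\|v\|\le Cw$. ∎

**Proof of Theorem 4.** We condition on (3) and regard $s=A^{-1}(x-\mu)$ as a function of $x$.

*Parameters.* Let $(e_i+\beta_i^*)^T$ be the $i$th row of $(I_k+D)^{-1}$ divided by its diagonal entry. Then $\sum_i\|\beta_i^*\|^2\le4\eta$. Thus $\beta_i^*$ lies in the ball used in step (iv), and the projection does not increase $\delta_i=\|\beta_i-\beta_i^*\|$.

Substituting (3) into the definition of $y_i$ gives
$$y_i=\sigma_i(s_i+\theta_i^Ts)+\rho_i,\qquad\theta_{ii}=0,\qquad\|\theta_i-(\beta_i-\beta_i^*)\|\le C\sqrt\eta\,\delta_i, \tag{16}$$
where $|\sigma_i-1|$, $|\rho_i|$ and $\delta_i$ are at most $C\sqrt\eta$. In particular, $w_i=\omega_i(\|\theta_i\|)$ and $\omega_i(\delta_i)$ are within a factor 4 of each other. Put $\Omega=\sum_iw_i$.

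*The error in one round.* Condition on the earlier rounds and on $I$. For $i\in I$ and $G\subset I$ define
$$w_i'=\omega_i(\|\theta_{iI}\|),\qquad\Gamma(G)=\sum_{i\in G}(w_i'/\alpha+\alpha w_i).$$
We compare the observed law of $((y_i)_{i\in G},\zeta)$ with model (12) in three steps.

1. Replacing $F$ by $P$ costs at most $\eta$ in squared distance.
2. Replacing $z_J+N$ by $s_J+N$ costs at most $\mathbb E\|Ds+d\|^2/4\le\eta$. Indeed, given $s$, the two normal laws differ only in their means.
3. Let $\Theta'$ have rows $\theta_{iI}^T$ for $i\in G$, padded with zeros, and zero rows otherwise. The variables are now those of (12) with $s+\Theta's$ in place of $s$. By Theorem 1, replacing $s+\Theta's$ by $s$ costs at most $C\sum_{i\in G}w_i'$.

Passing to pairs at most doubles the squared distance, and the truncation in step (ii) adds $O(\eta)$. The target means $(p_{i\ell},m_{i\ell})$ in model (12) do not depend on $G$.

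Call $G$ *small* if $\Gamma(G)\le\alpha$. Then $\sum_{i\in G}w_i\le1$, and by Lemma 5(i) its blocks are $(t,t')$-regular with
$$t=C\Big(\eta+\sum_{i\in G}w_i'\Big),\qquad t'=C\sum_{i\in G}w_i.$$
For $\eta\le\alpha^2$ we have
$$t/\alpha+\alpha t'\le C(\eta/\alpha+\Gamma(G))\le C\alpha.$$

With probability at least $1-\eta/k$, Lemma 4 holds for all small sets of consecutive elements of $I$. On this event, and for a large enough absolute $K'$, all these sets pass the test in step (iii). We take $\alpha\le1/K'$. For small $\eta$ every single index has $\Gamma(\{i\})\le\alpha/2$. It follows that every group except possibly the last has $\Gamma(G)>\alpha/2$.

A group with $\Gamma(G)>\alpha/2$ can be divided into at most $4\Gamma(G)/\alpha$ small consecutive pieces. By Lemma 4(ii), each piece has total error at most $C\alpha$. The group thus has total error at most $C\Gamma(G)$. If the last group has $\Gamma(G)\le\alpha/2$, the two parts of Lemma 4 bound its error by $C(\eta/\alpha+\Gamma(G))$. Altogether,
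$$\sum_{i\in I}\sum_\ell\operatorname{err}_{i\ell}\le C\big(\eta/\alpha+\Gamma(I)\big). \tag{17}$$

*The progress in one round.* Call $i\in I$ *successful* if
$$\|\theta_{iJ}\|\ge\|\theta_i\|/2,\qquad w_i\ge C_1\eta/k,\qquad\sum_\ell\operatorname{err}_{i\ell}\le c_1w_i.$$
If the first condition fails, then $w_i\le4w_i'$. By (17), the sum of $w_i$ over the unsuccessful indices of $I$ is therefore at most $C(\eta/\alpha+\Gamma(I))$.

For a successful index, Lemma 6 and (16) give $v_i^T(\beta_i-\beta_i^*)\ge c_0\delta_i\|v_i\|$ for an absolute constant $c_0\le1$. This is the constant used in Definition 5. Moreover $\delta_i\ge w_i/4\ge\eta/k$, so $\lambda\le c_0\delta_i$. The update thus decreases $\delta_i$ by at least $c_0\lambda/2$. For any other index, $\delta_i$ increases by at most $\lambda$.

Consider the potential
$$\Phi=\sum_i\int_0^{\delta_i}\omega_i(t)\,dt.$$
By Lemma 1, a successful index lowers $\Phi$ by at least $c\lambda w_i$. Any other index of $I$ raises it by at most $C\lambda(w_i+\lambda)$. Hence
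$$\Phi_{\rm new}-\Phi\le\lambda\Big[-c\sum_{i\in I}w_i+C\big(\eta/\alpha+\Gamma(I)\big)\Big].$$
On the exceptional event the increase is at most $2k\lambda$. That event therefore changes the expected bound by $O(\lambda\eta)$.

We now average over $I$. Since $\theta_{ii}=0$, we have $\mathbb E[\|\theta_{iI}\|\mid i\in I]\le\alpha^2\|\theta_i\|$. Lemma 1(iii) gives $\mathbb E[w_i'\mid i\in I]\le2\alpha^2w_i$. Thus
$$\mathbb E\sum_{i\in I}w_i=\alpha^4\Omega,\qquad\mathbb E\Gamma(I)\le3\alpha^5\Omega.$$
Fix $\alpha$ so small that the negative term dominates. From here on the constants may depend on this fixed $\alpha$. Given the past,
$$\mathbb E\Phi_{\rm new}-\Phi\le\lambda(-c\Omega+C\eta).$$

Initially $\Phi\le\sum_i\|\beta_i^*\|^2\le4\eta$, and always $\Phi\ge0$. Summing over the $\lceil1/\lambda\rceil$ rounds shows that the average value of $\Omega$ has expectation at most $C\eta$. By Lemma 1(iii) and Jensen's inequality, the value of $\Omega$ at the averaged $\beta_i$ is at most a constant times this average. Markov's inequality gives $\Omega\le C\eta$ with probability at least $0.98$. In view of (16), this proves (i).

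*The densities.* By Lemma 1(ii), $\|\Theta\|^2\le C\eta$, so $\widehat W$ is nonsingular. Let $Q$ be the product of the laws of $\sigma_is_i+\rho_i$. By Theorem 1, the observed law of $y$ is within squared distance $C\eta$ of $Q$.

Under $Q$, the blocks $1\{a_i=a\}$ satisfy (10) with $t'=0$. Lemma 4 and (11) give $\sum_ih^2(\hat p_i,p_i)\le C\eta$ with probability at least $0.98$. Each marginal of $Q$ is within squared distance $C\eta/k$ of its histogram. Subadditivity, the triangle inequality and affine invariance now give (ii).

There are polynomially many rounds, and each solves polynomially many semidefinite programs of polynomial size with polynomially bounded entries. This gives the bound on the running time. ∎

**Proof of Theorem 5.** We use Lepskii's method [12]. Choose $P\in\mathcal P_\Delta$ with $h^2(F,P)$ within $\epsilon$ of the infimum. Let $C_*\ge1$ be the constant of Theorem 4(ii), enlarged so that the bound holds trivially for parameters above $\epsilon_0$.

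Put $\epsilon_j=2^j\epsilon$, stopping at the first value that is at least 2. For each $j$, run the estimator with parameter $\epsilon_j$ independently $O(\log(1/(\epsilon\delta)))$ times. Let $j_*$ be the least index with $\epsilon_{j_*}\ge h^2(F,P)$. With probability at least $1-\delta/2$, at every level $j\ge j_*$ more than half of the outputs are within distance $\sqrt{C_*\epsilon_j}$ of $P$. Call these outputs accurate.

The outputs have explicit densities and can be sampled. For two of them, $h^2(Q,Q')=2-2\mathbb E_Q\sqrt{q'/q}$, and the integrand has second moment at most 1. Medians of Monte Carlo averages therefore estimate all the distances within $\sqrt\epsilon$, in polynomial time and with probability at least $1-\delta/2$.

Choose the least $j$ for which some output has the following property: for every $j'\ge j$, its estimated distance from more than half of the outputs at level $j'$ is at most $3\sqrt{C_*\epsilon_{j'}}$. Return such an output, or an arbitrary output if there is none.

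An accurate output of level $j_*$ has the property for $j=j_*$, so the chosen index is at most $j_*$. The returned $\widehat P$ is then within $4\sqrt{C_*\epsilon_{j_*}}$ of an accurate output of level $j_*$. Hence
$$h^2(\widehat P,P)\le25C_*\epsilon_{j_*}\le25C_*\big(2h^2(F,P)+\epsilon\big).$$
The triangle inequality gives (2), after $\epsilon$ has been divided by a constant depending on $\Delta$. ∎
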